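\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ud}{\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\sE}{\mathscr E}
\newcommand{\sF}{\mathscr F}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Replica Exchange Langevin Diffusion Can Be\\ Exponentially Faster Than Every Annealing Schedule}
\author{Claude}
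\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Replica exchange is known to accelerate the Langevin diffusion at a fixed low temperature. In optimization, however, its competitor is simulated annealing, which may vary the temperature in time. We prove an exponential separation between the two. For any two temperatures we construct an explicit smooth and dissipative objective on $\RR^d$ on which the replica exchange Langevin diffusion, with two particles and a constant swapping intensity, has a polynomial Poincar\'e constant and finds an approximate global minimizer in polynomial time. On the same objective, the Langevin diffusion needs time $e^{\Omega(d)}$ under \emph{every} temperature schedule. The schedule may be tailored to the objective, nonmonotone, randomized, arbitrarily hot or exactly zero, and exponentially many restarts are allowed. The objective is a ratchet which every prescribed schedule turns backward, while replica exchange, being reversible, diffuses along it freely.
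\end{abstract}

\section{Introduction}

We study the global minimization of a smooth nonconvex function $U$ on $\RR^d$ by gradient flow with injected noise. The size of the noise is set by a temperature. A high temperature helps the process to cross barriers, and a low one helps it to descend. The classical way to obtain both effects is simulated annealing, in which the temperature follows a schedule chosen in advance \cite{GH,CHS}.

Chen, Chen, Dong, Peng and Wang \cite{CCDPW} proposed replica exchange as an alternative. Two Langevin diffusions run at temperatures $\tau_1<\tau_2$ and swap positions according to a Metropolis rule. They showed that swapping adds a nonnegative term to the Dirichlet form, so that the Poincar\'e constant can only improve. The baseline in this comparison is a pair of diffusions at fixed temperatures. This leaves open whether swapping achieves anything for optimization that a good schedule does not. There is reason for doubt. Swapping positions is the same as swapping temperatures, so each particle merely undergoes repeated heating and cooling. One might expect a cyclic or random schedule to do as well, up to a polynomial factor.

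In this paper we show that no schedule can replace swapping. For every pair $\tau_1<\tau_2$ we construct an objective that satisfies the assumptions of \cite{CCDPW} with constants polynomial in $d$. Replica exchange mixes on it, and reaches the set $\{U\le\min U+1\}$, in time $d^{O(1)}$. Under any schedule whatsoever, the Langevin diffusion reaches this set by time $T$ with probability at most $(1+T)^2e^{-cd}$. Both statements hold for the usual initializations, such as the origin or a standard Gaussian vector. For comparison, uniform random search solves every problem with polynomial constants in $e^{O(d\log d)}$ trials. Thus the best schedule gains at most a logarithmic factor in the exponent over this bound.

The difficulty is that the lower bound must fail for temperatures that depend on the trajectory, since replica exchange is such a rule. Hence it cannot follow from a bottleneck or a Lyapunov function that works for all temperatures at once. Our proof compares the diffusion with its mirror image. The comparison is possible because a prescribed schedule treats the two alike.

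\vskip4pt
{\noindent\bf Related Work:}
Monotonicity of the large deviation rate in the swapping intensity is due to \cite{DLPD}. Spectral gap bounds for replica exchange on multimodal targets are proved in \cite{MZ,WSH,DT,LS,Son,Rud}. In several cases they give an exponential gain over the chain at the target temperature, but they do not give lower bounds for annealing. The closest comparison with annealing that we know is that of Menz, Schlichting, Tang and Wu \cite{MSTW}. They show that infinite swapping permits faster logarithmic cooling of the lower temperature. Their condition on the higher temperature is the one under which a single annealed diffusion already succeeds, so it does not separate swapping from the best schedule.

A second line of work concerns the limits of annealing. Wegener \cite{Weg} showed that annealing can beat every fixed temperature on minimum spanning tree instances. Our theorem concerns the next step, from schedules to feedback. Lower bounds for arbitrary schedules are known for matchings \cite{SH} and independent sets \cite{CMRW}. Several bounds in \cite{CMRW} cover adaptive temperatures as well, and its authors note the absence of earlier rigorous results on the benefits or limitations of adaptivity. Gao, Xu and Zhou \cite{GXZ} formulate the choice of temperature as a stochastic control problem and report a numerical advantage of feedback in one dimension.

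Our construction borrows from the physics of Brownian motors. That an oscillating temperature drives a current in an asymmetric periodic potential was observed in \cite{RBHH}, and feedback control of ratchets is studied in \cite{CDP}. We need a ratchet that no protocol can drive forward. The upper bound uses two standard tools, Lyapunov localization \cite{BBCG} and paths of low elevation \cite{HKS}.

\vskip4pt
{\noindent\bf Main Contribution:}
We give what is, as far as we know, the first superpolynomial separation of replica exchange from simulated annealing with arbitrary schedules. It consists of (i) a polynomial bound on the Poincar\'e constant of the two-particle diffusion of \cite{CCDPW} on an explicit objective, and (ii) a lower bound $e^{\Omega(d)}$ on the optimization time for the same objective, uniformly over all schedules.

\section{Basic Idea}\label{sec:idea}

A \emph{schedule} is a locally integrable function $\tau:[0,\infty)\to[0,\infty)$. The annealed Langevin diffusion with this schedule is
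\begin{equation}\label{eq:sa}
\ud X_t=-\nabla U(X_t)\,\ud t+\sqrt{2\tau(t)}\,\ud W_t .
\end{equation}
The replica exchange Langevin diffusion $Z_t=(Z^{(1)}_t,Z^{(2)}_t)$ consists of two solutions of \eqref{eq:sa}, with independent Brownian motions and constant temperatures $\tau_1<\tau_2$. At the times of a Poisson process of intensity $a$, the positions $x_1,x_2$ are exchanged with probability
\[
s(x_1,x_2)=1\wedge\exp\bigl((1/\tau_1-1/\tau_2)(U(x_1)-U(x_2))\bigr).
\]
This process is reversible with respect to $\mu=\mu_{\tau_1}\otimes\mu_{\tau_2}$, where $\mu_\tau\propto e^{-U/\tau}$. The goal of both algorithms is to reach
\[
\cO=\{x\in\RR^d: U(x)\le\min U+1\}.
\]

The rest of this section is an informal description of the objective. It depends on three scalar variables. The first is a coordinate $w$, which has to travel from $0$ to a large integer $n$. The other two, $v$ and $\rho$, are rescaled norms of two blocks of $m$ coordinates each.

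The variable $v$ has entropy approximately $v$. We give it an energy of slope about $\tau_1$ for $v<0$ and about $\tau_2$ for $v>0$, and confine it to $[-A,A]$ with $A$ of order $m$. Energy and entropy then cancel on $[-A,0]$ for a cold particle and on $[0,A]$ for a hot one. A spring ties $\cos\pi w$ to $v/A$. Consequently a hot particle can pass the even integers, a cold particle can pass the odd integers, and any other passage meets a barrier of order $m$. At the half-integers the two particles have comparable objective values and swap easily. Replica exchange therefore diffuses along the $w$-axis.

So far a cyclic schedule could do the same. To prevent this we add a sawtooth potential, which pushes $w$ backward with a small constant force $F$. The short forward drops of the sawtooth sit at the odd integers when $v>0$ and at the even integers when $v<0$, that is, on the barriers that are currently closed. The sawtooth is bounded, so it changes the Poincar\'e constant of a reversible process by a constant factor only. Under a schedule, however, the particle always feels the backward force and never feels the drops. The sawtooth also exerts a force on $v$ near $v=0$. This force displaces $v$ by at most one unit, which changes the force of the spring by less than $F$. The net drift is backward.

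Finally, a very hot particle ignores all these barriers. The variable $\rho$ encloses the construction in a thin tube that is open only near $w=0$. Excessive heat expels the particle from the tube, and at no temperature can it return through the side.

\section{Theoretical Analysis}

We now define the objective and state the results. Standard facts are collected in \S\ref{sec:back}, and the proofs are given in \S\ref{sec:proofs}. We work in the class of objectives considered in \cite{CCDPW}.

\begin{assumption}[Smoothness and Dissipativity]\label{ass}
For positive constants $L,\alpha,\beta$ and all $x,x'\in\RR^d$,
\[
\|\nabla U(x)-\nabla U(x')\|\le L\|x-x'\|,\qquad \langle x,\nabla U(x)\rangle\ge\alpha\|x\|^2-\beta .
\]
\end{assumption}

Throughout, $0<\tau_1<\tau_2$ and $a>0$ are arbitrary and fixed. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on these three numbers. The dimension is $d=2m+1$, and $m$ is sufficiently large.

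\subsection{The Objective Function}\label{sec:obj}

Fix $C^\infty$ functions of one variable with the following properties. None of them depends on $m$.
\begin{itemize}
\item The step $\sigma$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and $\sigma'>0$ on $(0,1)$. The wall $q$ is defined by $q''=\sigma$ and $q=0$ on $(-\infty,0]$. Thus $q'(t)\ge (t-1)_+$.
\item The cutoff $h\ge1/4$ is nondecreasing, is constant on $[0,1/4]$, and satisfies $h(t)=t$ for $t\ge1/2$. The cutoff $\chi$ is odd and nondecreasing, with $\chi(t)=t$ on $[0,3]$ and $\chi=4$ on $[5,\infty)$.
\item The sawtooth $\psi$ is $2$-periodic, with $|\psi|\le1$ and $\psi(w)=w$ for $|w|\le15/16$.
\item The functions $G,b\ge0$ vanish on $[0,3/2]$. The function $G$ is nondecreasing, satisfies $G''\le-2\tau_2$ on $[2,5]$, and equals $\rho^2$ for large $\rho$. The function $b$ is nondecreasing on $[0,2]$, concave on $[2,5]$, zero on $[6,\infty)$, and satisfies $b'\le-G'-2\tau_2$ on $[3,4]$. For instance, on $[2,5]$ it may be a large multiple of $10-(\rho-2)^2$.
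\end{itemize}
Put $\lambda(v)=\tau_1+(\tau_2-\tau_1)\sigma((v+2)/4)$ and $c_0=\min_{-2\le v\le1}(\lambda(v+1)-\lambda(v))>0$. Set
\[
F=1\wedge\frac{c_0}{2\|\sigma'\|_\infty},\qquad K=km,\qquad A=\frac{2\pi K}{F},\qquad n=m^4,\qquad \ell=m^{-3/2},
\]
where the constant $k>0$ is so small that
\begin{equation}\label{eq:k}
A\le m/20,\qquad K/A^2\ge3\tau_2/m,\qquad 13K(\|\sigma'\|_\infty+\|\sigma''\|_\infty)\le\tau_2m .
\end{equation}
For $x=(w,y,z)\in\RR\times\RR^m\times\RR^m$, write
\[
r=\|y\|/m^3,\qquad v=m(r-1),\qquad \rho=\|z\|/\ell,\qquad S(v)=(m-1)\log(1+v/m).
\]
For $r,\rho\ge1/2$ the objective is
\begin{equation}\label{eq:U}
U(x)=g(v)+\bigl(1-\sigma(\rho-4)\bigr)R(v,w)+H(\rho,w)+E(w),
\end{equation}
where
\begin{align*}
g(v)&=\int_0^v\lambda(u)S'(u)\,\ud u+(\tau_2+1)\sin2\pi v+q(|v|-A),\\
R(v,w)&=\tfrac K2\bigl(\cos\pi w-\chi(v/A)\bigr)^2+F\,\Psi(v,w),\\
\Psi(v,w)&=\sigma\bigl(\tfrac{1+v}2\bigr)\psi(w)+\bigl(1-\sigma\bigl(\tfrac{1+v}2\bigr)\bigr)\psi(w+1),\\
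H(\rho,w)&=2\tau_2\sqrt{1+m^2(\rho-1)^2}+mG(\rho)+m\,\sigma(w+1)\,b(\rho),\\
E(w)&=q\bigl(m(-2-w)\bigr)+q\bigl(m(w-n-2)\bigr)-4\sigma(w-n).
\end{align*}
For general $x$ we use the same formula with $h(r)$ and $h(\rho)$ in place of $r$ and $\rho$.

The term $R$ contains the spring and the sawtooth, $H$ forms the tube, and $E$ places the minimum at its far end. The sine in $g$ was not mentioned in \S\ref{sec:idea}. It prevents $v$ from moving in the absence of noise, which lets us handle temperatures near zero. We define the tube and the goal region by
\[
\cT=\{w\ge1,\ \rho\le4\},\qquad \cG=\{w\ge n,\ \rho\le3\}.
\]

\begin{lemma}\label{lem:U}
The function $U$ is $C^\infty$ and satisfies Assumption \ref{ass} with $L,1/\alpha,\beta\le d^C$. We have $\cO\subset\cG$ and $\min U=\tau_1S(-A)+O(1)$. Every global minimizer has $v\ge-A-O(1)$ and $\rho=1+O(1/m)$.
\end{lemma}

See \S\ref{pf:U} for the proof.

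\subsection{Convergence of Replica Exchange}

The Dirichlet form of $Z_t$, computed in \cite{CCDPW}, is
\begin{equation}\label{eq:dir}
\sE^a(f)=\int\Bigl(\tau_1\|\nabla_{x_1}f\|^2+\tau_2\|\nabla_{x_2}f\|^2+\frac a2\,s(x_1,x_2)\bigl(f(x_2,x_1)-f(x_1,x_2)\bigr)^2\Bigr)\ud\mu .
\end{equation}
The Poincar\'e constant $\kappa_a$ is the least number such that $\Var_\mu(f)\le\kappa_a\sE^a(f)$ for all $f$.

\begin{theorem}\label{thm:upper}
For the objective \eqref{eq:U} we have $\kappa_a\le d^C$. Moreover, let $Z_0\in\RR^{2d}$ be arbitrary, let $0<\varepsilon\le1/2$, and let
\[
t\ge d^C\bigl(1+\|Z_0\|^2+\log(1/\varepsilon)\bigr).
\]
Then the law of $Z_t$ is within $\varepsilon$ of $\mu$ in total variation, and with probability at least $1-\varepsilon$ the low-temperature particle has visited $\cO$ by time $t$.
\end{theorem}

See \S\ref{pf:upper} for the proof.

\subsection{Lower Bound for All Schedules}

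\begin{theorem}\label{thm:lower}
Let $X_t$ solve \eqref{eq:sa} with the objective \eqref{eq:U} and an arbitrary, possibly random, schedule. Suppose that the pair $(X_0,\tau(\cdot))$ is independent of $W$, and that either $X_0\notin\cT$ or the law of $X_0$ is rotationally invariant. Then for all $T\ge0$,
\[
\PP\bigl(X_t\in\cO\text{ for some }t\le T\bigr)\le(1+T)^2e^{-cd}.
\]
The constant $c$ and the threshold for $d$ depend only on $\tau_1$ and $\tau_2$.
\end{theorem}

See \S\ref{pf:lower} for the proof. The theorem concerns the best point on the whole trajectory, and it places no bound on the size or the variation of the temperature. It has the following consequences.

\begin{corollary}\label{cor}
Let $c$ be the constant of Theorem \ref{thm:lower}.
\begin{itemize}
\item[(i)] Without swapping, the Poincar\'e constant satisfies $\kappa_0\ge e^{cd/3}$.
\item[(ii)] Consider at most $e^{cd/4}$ runs of length at most $e^{cd/4}-1$. Each is as in Theorem \ref{thm:lower} and has its own schedule, and the runs may be arbitrarily dependent. The probability that any of them visits $\cO$ is at most $e^{-cd/4}$.
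\end{itemize}
\end{corollary}

Part (ii) covers restarts. Applied to runs with a common Brownian motion, it also covers any rule that selects one of $e^{cd/4}$ schedules with hindsight. In the other direction, the advantage of swapping is never more than exponential in the running time.

\begin{proposition}\label{prop}
Let $U$ be any objective satisfying Assumption \ref{ass}, and let $Z_0=(x,x)$. Let $p_T$ be the supremum over schedules of the probability that \eqref{eq:sa}, started at $x$, visits $\cO$ by time $T$. Then one of the particles of $Z_t$ visits $\cO$ by time $T$ with probability at most $2e^{aT}p_T$.
\end{proposition}

Both statements are proved in \S\ref{pf:cor}.

\appendix
\section{Background}\label{sec:back}

We use the following standard facts. See \cite{BGL} for semigroups and \cite{RY} for martingales.

The semigroup of a reversible process with Poincar\'e constant $\kappa$ contracts centered functions in $L^2(\mu)$ by the factor $e^{-t/\kappa}$. If $f$ vanishes on a closed set $D$, then $\Var_\mu(f)\ge\mu(D)\int f^2\ud\mu$, which bounds the semigroup killed on $D$ in the same way. Hence, for an initial law $\nu$ and the law $\nu_t$ at time $t$,
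\begin{equation}\label{eq:decay}
\|\nu_t-\mu\|_{\rm TV}\le\Bigl\|\frac{\ud\nu}{\ud\mu}\Bigr\|_2e^{-t/\kappa},\qquad
\PP_\nu(D\text{ is not hit by time }t)\le\Bigl\|\frac{\ud\nu}{\ud\mu}\Bigr\|_2e^{-t\mu(D)/\kappa}.
\end{equation}

Let $p_t$ be the transition density of \eqref{eq:sa} at a constant temperature $\tau>0$. Its generator is conjugate to $\tau\Delta-\|\nabla U\|^2/(4\tau)+\Delta U/2$, and $\Delta U\le dL$. Reversibility and the Feynman--Kac formula therefore give
\begin{equation}\label{eq:heat}
\int\Bigl(\frac{p_t(x,\cdot)}{\mu_\tau}\Bigr)^2\ud\mu_\tau=\frac{p_{2t}(x,x)}{\mu_\tau(x)}\le\frac{(8\pi\tau t)^{-d/2}e^{dLt}}{\mu_\tau(x)} .
\end{equation}

A continuous martingale $M$ with $M_0=0$ and $\langle M\rangle_\infty\le V$ satisfies
\begin{equation}\label{eq:mart}
\PP\bigl(\sup\nolimits_t|M_t|\ge u\bigr)\le2e^{-u^2/(2V)}.
\end{equation}
A continuous martingale in $\RR^m$ whose coordinates are orthogonal and have equal quadratic variations is a time-changed Brownian motion. A Brownian motion in $\RR^m$ started at $z$ ever enters the centered ball of radius $r_0<\|z\|$ with probability $(r_0/\|z\|)^{m-2}$.

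\section{Discussion and Conclusion}

We have shown that swapping can reduce the optimization time from exponential to polynomial, even when the competing diffusion uses the best possible schedule. We comment on the meaning and the limits of this result.

\vskip4pt
{\noindent\bf Source of the acceleration:} Replica exchange is usually explained by a hot particle that explores the domain and hands good points to a cold one. In our example neither temperature explores the tube on its own, by Theorem \ref{thm:lower}. The gain comes from the dependence of the switching times on the objective values. Since each particle is a single Langevin diffusion with an adapted two-valued temperature, we also obtain an exponential gap between feedback and open-loop temperature control.

\vskip4pt
{\noindent\bf Scope:} The objective is designed for the purpose and is matched to the pair $(\tau_1,\tau_2)$, although it does not depend on $a$. We have not optimized the polynomial in Theorem \ref{thm:upper}. Both theorems concern continuous time, and we do not treat discretizations. Replica exchange can also be exponentially slow, as on the mean-field Potts model \cite{BR}. Whether a separation like ours occurs in a natural statistical or combinatorial problem remains open.

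\section{Detailed Proofs}\label{sec:proofs}

We often use that $1/2\le S'\le2$ and $-2/m\le S''<0$ on $[-3A,3A]$, and that $|R|\le13K$. For $|v|\ge m/4$ the function $R$ does not depend on $v$, so the cutoff $h$ has no effect on it.

\subsection{Proof of Lemma \ref{lem:U}}\label{pf:U}

\begin{proof}
As a function of $(w,r,\rho)$, the objective is smooth and its second derivatives are bounded by $m^{O(1)}$. It does not depend on $r$ for $r\le1/4$, nor on $\rho$ for $\rho\le1/4$. Hence $U$ is smooth on $\RR^d$ and its Hessian is bounded by $m^{O(1)}$. We have $\langle x,\nabla U\rangle=w\partial_wU+r\partial_rU+\rho\partial_\rho U$. Since $q$ and $G$ grow quadratically, this is at least $c(w^2+r^2+\rho^2)-m^{O(1)}$, which gives dissipativity.

In the rest of this proof, $v$ denotes $m(h(r)-1)\ge-3m/4$, so that $S'\le4$. For $v\ge-A$ we have $g(v)\ge\tau_1S(-A)-O(1)$. For $v=-A-t$ with $t\ge0$ we have
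\[
g(v)\ge\tau_1S(-A)-4\tau_1t+q(t)-O(1).
\]
The other terms of \eqref{eq:U} sum to at least $2\tau_2m|h(\rho)-1|-5$. At $v=-A$, $w=1$, $\rho=1$ we have $U=\tau_1S(-A)+O(1)$. These facts give the claims on $\min U$ and on the minimizers. They also show that $U\ge\min U+4\tau_2m-O(1)$ when $\rho>3$.

Let $M_0$ be the minimum of $g(v)+\frac K2(\cos\pi w-\chi(v/A))^2$. It is attained at some $w\in[n+1,n+2]$, where $E=-4$. Taking $\rho=1$ gives $\min U\le M_0+F+2\tau_2-4$. If $\rho\le3$ and $w<n$, then $U\ge M_0-F+2\tau_2\ge\min U+2$. Hence $\cO\subset\cG$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

\begin{proof}
Let $P_i=(w_i,r_i,\rho_i)$ be the reduced coordinates of particle $i$. Under $\mu$, the directions of $y_1,z_1,y_2,z_2$ are uniform and independent of each other and of $(P_1,P_2)$. The density of $(P_1,P_2)$ is proportional to $e^{-\Phi}$, where
\[
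\Phi(P_1,P_2)=\Phi_{\tau_1}(P_1)+\Phi_{\tau_2}(P_2),\qquad \Phi_\tau=U/\tau-(m-1)\log r-(m-1)\log\rho .
\]
Define the boxes
\[
\cQ=[-4,n+4]\times[\tfrac12,2]\times[\tfrac12,8],\qquad \cQ'=[-3,n+3]\times[\tfrac34,\tfrac54]\times[\tfrac34,7],\qquad \Omega=\cQ\times\cQ .
\]
The following lemma, proved in \S\ref{pf:path}, says that $\Phi$ has only bounded barriers once swaps are allowed.

\begin{lemma}\label{lem:path}
Let $P_*=(1/2,1,1)$. Every $(P_1,P_2)\in\Omega$ can be joined to $(P_*,P_*)$ by finitely many continuous paths in $\Omega$ and swaps of the two particles, along which $\Phi\le\Phi(P_1,P_2)+O(1)$. Also $\Phi_\tau(P_*)=O(1)$ for $\tau\in\{\tau_1,\tau_2\}$.
\end{lemma}

Let $f$ be smooth and constant outside a compact set.

\emph{Step 1: localization.} Let $t$ be one of the six reduced coordinates. Whenever $t$ lies outside its interval in $\cQ'$, the derivative $\partial_t\Phi$ points away from that interval and has size at least $m/2$, whatever the other coordinates are. Indeed, for $w\notin[-3,n+3]$ and for $r>5/4$, the wall contributes a term of order at least $m^2$, and the remaining terms are $O(m)$. For $r<3/4$ or $\rho<3/4$, we have $\partial_tU\le0$, and the logarithm contributes at most $-m$. For $\rho>7$, we have $\partial_\rho U\ge\tau_2m$.

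Let $\zeta_t$ be the function of $t$ that vanishes on the interval of $\cQ'$, equals $-1$ to the left and $1$ to the right of the interval of $\cQ$, and is linear in between. Then $|\zeta_t'|\le4$. Integration by parts gives
\[
\int f^2(\zeta_t\partial_t\Phi-\zeta_t')\,\ud\mu=2\int f\zeta_t\partial_tf\,\ud\mu\le\int f^2\ud\mu+m^{O(1)}\sE^a(f).
\]
Summing over the six coordinates yields $\frac m2\int_{\Omega^c}f^2\ud\mu\le30\int f^2\ud\mu+m^{O(1)}\sE^a(f)$. Therefore
\begin{equation}\label{eq:loc}
\int f^2\ud\mu\le2\int_\Omega f^2\ud\mu+m^{O(1)}\sE^a(f).
\end{equation}
Taking $f=1$ shows that $\mu(\Omega)\ge1/2$.

\emph{Step 2: directions.} Let $\bar f$ be the average of $f$ over the four directions. The Poincar\'e inequality on a product of spheres gives $\int_\Omega(f-\bar f)^2\ud\mu\le m^{O(1)}\sE^a(f)$. Since $s$ does not depend on the directions, Jensen's inequality gives $\sE^a(\bar f)\le\sE^a(f)$.

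\emph{Step 3: paths.} The function $\Phi$ is $m^{O(1)}$-Lipschitz on the six-dimensional box $\Omega$. Tile $\Omega$, symmetrically under the swap, by $m^{O(1)}$ congruent cubes of side at most $1$, on each of which $\Phi$ varies by at most $1$. Call two cubes adjacent if they share a face or if the swap maps one to the other. Let $f_D$ be the Lebesgue average of $\bar f$ over a cube $D$. For adjacent $D,D'$,
\[
\int_D(\bar f-f_D)^2\ud\mu\le m^{O(1)}\sE^a(f),\qquad \bigl(\mu(D)\wedge\mu(D')\bigr)(f_D-f_{D'})^2\le m^{O(1)}\sE^a(f).
\]
The first bound, and the second for a shared face, follow from the Poincar\'e inequality on a box. For a swap, the second follows from Jensen's inequality and the last term of \eqref{eq:dir}, because $s\,e^{-\Phi}=e^{-\Phi(P_1,P_2)}\wedge e^{-\Phi(P_2,P_1)}$.

Fix a cube $D_*$ containing $(P_*,P_*)$. By Lemma \ref{lem:path}, every cube $D$ is joined to $D_*$ by a chain of adjacent cubes of measure at least $c\mu(D)$. After loops are erased, the chain has length $m^{O(1)}$. By the Cauchy--Schwarz inequality, $\mu(D)(f_D-f_{D_*})^2\le m^{O(1)}\sE^a(f)$. Summing over $D$ and using Step 2, we get $\int_\Omega(f-f_{D_*})^2\ud\mu\le m^{O(1)}\sE^a(f)$. Now \eqref{eq:loc}, applied to $f-f_{D_*}$, proves $\kappa_a\le m^{O(1)}$.

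\emph{Step 4: mixing and hitting.} Lemma \ref{lem:path} implies that $\Phi\ge-O(1)$ on $\Omega$. Since $\mu(\Omega)\ge1/2$, it follows that $\int e^{-\Phi}\le m^{O(1)}$. By Lemma \ref{lem:U}, the reduced coordinates $P$ of a global minimizer satisfy $\Phi_{\tau_1}(P)\le O(1)$. Integrating over a ball of radius $m^{-C}$ around $(P,P_*)$ gives $\mu(\cO\times\RR^d)\ge m^{-O(1)}$.

With probability at least $1-\varepsilon/2$, no swap is attempted before time $\varepsilon/(2+2a)$. Conditionally on this event, the law $\nu$ at that time is a product of two Langevin kernels. By \eqref{eq:heat},
\[
\log\|\ud\nu/\ud\mu\|_2\le m^{O(1)}\bigl(1+\|Z_0\|^2+\log(1/\varepsilon)\bigr).
\]
Both remaining claims follow from \eqref{eq:decay}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:path}}\label{pf:path}

\begin{proof}
Let $\tau\in\{\tau_1,\tau_2\}$. Dropping bounded terms, we have $\tau\Phi_\tau=V_\tau+O(1)$ on $\cQ$, where
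\begin{align*}
V_\tau={}&g_\tau(v)+\bigl(1-\sigma(\rho-4)\bigr)\tfrac K2\bigl(\cos\pi w-\chi(v/A)\bigr)^2+q\bigl(m(-2-w)\bigr)+q\bigl(m(w-n-2)\bigr)\\
&+2\tau_2m|\rho-1|+mG(\rho)+m\sigma(w+1)b(\rho)-\tau(m-1)\log\rho,\\
g_\tau(v)={}&\bigl(\tau_1\ind_{v\le0}+\tau_2\ind_{v>0}-\tau\bigr)S(v)+q(|v|-A).
\end{align*}
The function $g_\tau$ is nonincreasing for $v\le0$ and nondecreasing for $v\ge0$. Call a point \emph{neutral} if $v=0$, $\rho=1$, and $w\in[-2,n+2]$ is a half-integer. At such a point $V_\tau=0$ for both temperatures, and $P_*$ is neutral. We bring each particle to a neutral point in three moves.

First, move $w$ into $[-2,n+2]$. At distance $t$ from this interval, whose endpoints are integers, the spring has slope $O(mt)$ and the wall has slope at least $m(mt-1)$. So $V_\tau$ decreases while $t\ge2/m$, and changes by $O(1)$ afterwards.

Second, move $\rho$ to $1$. As a function of $\rho$, $V_\tau$ decreases on $[1/2,1]$ and increases on $[1,2]$. It is concave on $[2,5]$, since by \eqref{eq:k} its second derivative is at most $-2\tau_2m+\tau_2m/4+13K\|\sigma''\|_\infty<0$. Hence we can reach either $\rho=1$ or $\rho\ge5$ without increasing $V_\tau$. In the latter case the spring is switched off, and moving $w$ to $-1$ does not increase $V_\tau$. At $w=-1$ the term containing $b$ vanishes, and $\partial_\rho V_\tau\ge\tau_2m-13K\|\sigma'\|_\infty\ge0$ for $\rho>1$. We then lower $\rho$ to $1$.

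Third, move $w$ between two consecutive integers until $\cos\pi w$ equals the projection of $v/A$ onto $[-1,1]$. Then move $v$ to $0$ while maintaining this relation. Neither step increases $V_\tau$, and the endpoint is neutral.

It remains to connect the pairs of neutral points. On the curve $\rho=1$, $v=A\cos\pi w$, $w\in[-2,n+2]$, we have $V_{\tau_2}=0$ when $w$ is within $1/2$ of an even integer, and $V_{\tau_1}=0$ when $w$ is within $1/2$ of an odd integer. Thus, after a swap if necessary, either particle can move to a neighboring neutral point while the other waits, and $\Phi=O(1)$ throughout. Repeating this brings both particles to $P_*$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

\begin{proof}
The tube $\cT$ lies in the cone $\{\|z\|<w\}$, which has probability at most $e^{-m/4}$ under a rotationally invariant law. By conditioning, we may therefore assume that the schedule and $X_0\notin\cT$ are deterministic. By Lemma \ref{lem:U}, it suffices to bound the probability of reaching $\cG$.

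Put $\delta=m^{-4}$, so that $\ell^2=m\delta$. The first lemma says that the particle is not in the tube just after a hot period.

\begin{lemma}\label{lem:tame}
There is a constant $C_0\ge1$ with the following property. Let
\[
I=\Bigl\{t\in[0,T]:\int_{(t-\delta)_+}^t\tau(u)\,\ud u\le C_0\delta\Bigr\}.
\]
With probability at least $1-C(1+T/\delta)e^{-m}$, every $t\le T$ with $X_t\in\cT$ belongs to $I$.
\end{lemma}

The set $I$ is closed and deterministic. Let $\tilde\tau=\tau\ind_I$ and $\theta(t)=\int_0^t\tilde\tau$. Considering the last point of $I$ in $[t,t+\delta]$ shows that
\begin{equation}\label{eq:theta}
\theta(t+\delta)-\theta(t)\le C_0\delta,\qquad\text{and hence}\qquad \theta(t)-\theta(s)\le C_0(t-s+\delta)\quad(s\le t).
\end{equation}
Define the martingales
\[
\ud N^w=\sqrt{2\tilde\tau}\,\ud W^w,\qquad \ud N^y=\sqrt{2\tilde\tau}\,\langle y/\|y\|,\ud W^y\rangle,\qquad \ud N^z=\sqrt{2\tilde\tau}\,\langle z/\|z\|,\ud W^z\rangle,
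\]
with a fixed unit vector in place of $0/0$. They are orthogonal and have the deterministic quadratic variation $2\theta$. So they are independent Gaussian processes whose increments are independent of the past. On any time interval contained in $I$ during which $X\in\cT$ and $w\le n$, It\^o's formula gives
\begin{align}
\ud w&=-\partial_wR\,\ud t+\ud N^w,\label{eq:w}\\
\ud v&=m^{-4}\bigl(S'(v)\,\ud\theta-(g'+\partial_vR)\,\ud t\bigr)+m^{-2}\ud N^y\qquad\text{while }v\ge-m/2.\label{eq:v}
\end{align}

Let $\ud M=(20K)^{-1}(\partial_wR\,\ud N^w+m^{-2}\partial_vR\,\ud N^y)$, which satisfies $\ud\langle M\rangle\le2\,\ud\theta$. Put $B=K/(40C_0)$, so that $cm\le B\le m/40$. Let $\cA$ be the event that
\begin{equation}\label{eq:mod}
|N_t-N_s|^2\le B\bigl(\theta(t)-\theta(s)+\delta\bigr)\qquad\text{for all }0\le s\le t\le T,\ N\in\{N^w,N^y,N^z,M\}.
\end{equation}
To estimate its probability, cut $[0,T]$ into $O(1+T/\delta)$ intervals on which $\theta$ increases by exactly $\delta$, or by at most $\delta$ for the last one. Consider a block of $j$ consecutive intervals. By \eqref{eq:mart}, except with probability $2e^{-B/32}$, the squared displacement of $N$ from the start of the block stays below $Bj\delta/8$. The smallest block containing $[s,t]$ has $j\delta\le2(\theta(t)-\theta(s)+\delta)$, so these bounds imply \eqref{eq:mod}. Hence
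\begin{equation}\label{eq:PA}
\PP(\cA^c)\le C(1+T/\delta)^2e^{-B/32}.
\end{equation}

The drops of the sawtooth lie in the set
\[
\cB=\bigl\{(v,w):|w-j|\le1/16\text{ and }(-1)^jv\le1\text{ for some integer }j\bigr\},
\]
and $\partial_w\Psi=1$ outside $\cB$. Call a time $t$ \emph{regular} if
\[
t\in I,\qquad X_t\in\cT,\qquad w_t\le n,\qquad |v_t|\le2A,\qquad (v_t,w_t)\notin\cB .
\]

\begin{lemma}\label{lem:reg}
Suppose that $\cA$ and the event of Lemma \ref{lem:tame} occur, and that $X$ reaches $\cG$ by time $T$. Then there is an interval of regular times during which $w$ moves from $4$ to $n$.
\end{lemma}

Let $T_0$ be the first time at which $w$ is an integer, and let $T_{i+1}$ be the first such time in $[T_i+\delta,\infty)$. Put
\[
\eta=\frac F{6\pi^2K},\qquad \gamma=\frac F{\sqrt{8C_0}\,m^2}.
\]
Let $\cR_i$ be the event that $T_{i+1}\le T$, that all times in $[T_i,T_{i+1}]$ are regular, and that $N^w$ and $N^y$ stay within $\eta/2$ of their values at $T_i$ during $[T_i,T_i+\delta]$. Define $Y_i=(1+\gamma)^{w(T_{i+1})-w(T_i)}$ on $\cR_i$, and $Y_i=0$ otherwise. The next lemma is the central estimate.

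\begin{lemma}\label{lem:step}
For every $i$ we have $\EE[Y_i\mid\sF_{T_i}]\le1$.
\end{lemma}

The three lemmas are proved in \S\S\ref{pf:tame}--\ref{pf:step}. Consider the interval given by Lemma \ref{lem:reg}. By \eqref{eq:theta} and \eqref{eq:mod}, the noise moves by $O(m^{-3/2})\le\eta/2$ in time $\delta$. By \eqref{eq:w}, the variable $w$ moves by less than $1/2$ in time $\delta$ within this interval. Every visit of $w$ to an integer lies in some $[T_i,T_i+\delta)$. Hence the first visits to $5$ and to $n$ in the interval occur at times $T_i$ and $T_{i'}$ with $i<i'\le T/\delta$, and
\[
Y_iY_{i+1}\cdots Y_{i'-1}=(1+\gamma)^{n-5}.
\]
For fixed $i$ and $i'$, this has probability at most $(1+\gamma)^{-(n-5)}\le e^{-cm^2}$, by Lemma \ref{lem:step} and Markov's inequality. Summing over $i,i'$ and adding the probabilities in Lemma \ref{lem:tame} and \eqref{eq:PA}, we obtain the bound $C(1+T/\delta)^2e^{-cm}$. After decreasing $c$, this is at most $(1+T)^2e^{-cd}$ for large $m$.
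\end{proof}

\subsection{Proof of Lemma \ref{lem:tame}}\label{pf:tame}

\begin{proof}
We have $|\partial_\rho U|\le C_1m\rho$ everywhere for a constant $C_1$, because $\partial_\rho U=0$ for $\rho\le1/4$. Hence $\nabla_zU(X_t)=c_tz_t$ for an adapted scalar with $|c_t|\le C_1m/\ell^2=C_1/\delta$.

Fix a multiple $s$ of $\delta$. The process $\exp(\int_s^tc_u\ud u)\,z_t$ has no drift, and is a time-changed Brownian motion in $\RR^m$. For $t\le s+2\delta$, the exponential factor lies between $e^{-2C_1}$ and $e^{2C_1}$. Suppose that $\|z_t\|\le4\ell$ and $\int_s^t\tau>C_0\delta$ for some such $t$. Then the Brownian motion visits the centered ball of radius $r_0=4e^{2C_1}\ell$ after time $u_0=2e^{-4C_1}C_0\delta$.

At time $u_0$ its density is at most $(2\pi u_0)^{-m/2}$, and the unit ball has volume at most $(2\pi e/m)^{m/2}$. So at that time it lies within $er_0$ of the origin with probability at most $(e^3r_0^2/(mu_0))^{m/2}$. Since $\ell^2=m\delta$, this is at most $e^{-m}$ if the constant $C_0$ is large. From outside that radius, it reaches radius $r_0$ with probability at most $e^{2-m}$.

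If $t\in[0,T]\setminus I$, let $s$ be the largest multiple of $\delta$ not exceeding $(t-\delta)_+$. Then $t\le s+2\delta$ and $\int_s^t\tau>C_0\delta$. A union bound over $s$ completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:reg}}\label{pf:reg}

\begin{proof}
Let $t_1$ be the first time in $\cG$, and let $t_0=\sup\{t<t_1:X_t\notin\cT\}$. Then $X\in\cT$ on $[t_0,t_1]$, so this interval is contained in $I$. At time $t_0$ either $\rho=4$ or $w=1$. In each step below we consider a subinterval of $[t_0,t_1]$, and write $\Delta$ for its length and $\Theta$ for the increment of $\theta$ over it.

\emph{Step 1: the particle does not enter through the side.} If $\rho=4$ at $t_0$, there is a subinterval on which $\rho$ stays in $[3,4]$ and moves from $4$ to $3$. There $\partial_\rho U\le m(2\tau_2+G'+b')\le0$, so
\[
\ud\|z\|\ge\frac{m-1}{4\ell}\,\ud\theta+\ud N^z .
\]
The squared increment of $N^z$ is then at least $(\ell+(m-1)\Theta/(4\ell))^2\ge m\delta+(m-1)\Theta/2$. This contradicts \eqref{eq:mod}.

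Hence $w=1$ at $t_0$. Let $t_2\le t_1$ be the first later time at which $w=n$. Equations \eqref{eq:w} and \eqref{eq:v} hold on $[t_0,t_2]$. For an integer $j$, we write $p=(-1)^j$ and, from now on, $x=w-j$. Then
\begin{equation}\label{eq:force}
-\partial_wR=K\pi\sin\pi x\,\bigl(\cos\pi x-p\chi(v/A)\bigr)-F\partial_w\Psi .
\end{equation}

\emph{Step 2: while $|x|\le1/8$, the quantity $pv$ cannot fall from $4$ to $2$.} The set $\{2\le pv\le4\}$ contains an interval $J$ of length $1/3$ on which $p\cos2\pi v\le-1/2$. On $J$,
\[
p(g'+\partial_vR)\le2\tau_2-\pi(\tau_2+1)+1\le-1 .
\]
If the claim fails, there is a subinterval on which $|x|\le1/8$, $v\in J$, and $pv$ decreases by $1/3$. By \eqref{eq:v} and \eqref{eq:mod},
\begin{equation}\label{eq:need}
\tfrac13+m^{-4}\Delta\le2m^{-4}\Theta+m^{-2}\sqrt{B(\Theta+\delta)} .
\end{equation}
On the same subinterval $\Psi=x$, and
\[
\partial_w^2R=-K\pi^2\bigl(\cos2\pi x-(pv/A)\cos\pi x\bigr)\le-2K,
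\]
while $g'$, $\partial_vR$ and $\partial_v^2R$ are $O(1)$. We apply It\^o's formula to $R(v,w)$ and discard the nonpositive term $-(\partial_wR)^2\ud t$. This gives
\[
\ud R\le-K\,\ud\theta+Cm^{-4}\ud t+20K\,\ud M .
\]
Since $|R|\le13K$, we get $\Theta\le26+Cm^{-4}\Delta+20\sqrt{B(\Theta+\delta)}$, and therefore $\Theta\le C(m+m^{-4}\Delta)$. The right-hand side of \eqref{eq:need} is thus at most $C(1+m^{-4}\Delta)/m$, a contradiction for large $m$.

\emph{Step 3: from the first visit to $w=3/2$ after $t_0$ until $t_2$, the particle avoids $\cB$.} Suppose that $|x|\le1/16$ and $pv\le1$ at some time in this period. Go back to the last time at which $|x|=1/8$. By Step 2, $pv<4$ between these two times. There is a subinterval on which $|x|$ stays in $[1/16,1/8]$ and moves from $1/8$ to $1/16$. On it, by \eqref{eq:force}, the drift of $|x|$ is at least
\[
K\pi\sin(\pi/16)\bigl(\cos(\pi/8)-4/A\bigr)-F\ge K/5 .
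\]
So the squared increment of $N^w$ is at least $(1/16+K\Delta/5)^2\ge1/256+K\Delta/40$. By \eqref{eq:theta} and \eqref{eq:mod}, it is at most $K\Delta/40+B(C_0+1)\delta$. This is a contradiction, since $B\delta\to0$.

\emph{Step 4: confinement of $v$.} By Step 3, $v>1$ at the first visit to $w=2$, and $v<-1$ at the first visit to $w=3$. So $v=0$ at some time in between. If $|v|$ later exceeds $2A$, there is a subinterval on which $|v|$ stays in $[3A/2,2A]$ and increases by $A/2$. There the wall makes $g'+\partial_vR$ have the sign of $v$ and size at least $A/4$. By \eqref{eq:theta}, \eqref{eq:v} and \eqref{eq:mod},
\[
\tfrac A2+\tfrac A4m^{-4}\Delta\le2m^{-4}\Theta+m^{-2}\sqrt{B(\Theta+\delta)}\le C\sqrt m\,(1+m^{-4}\Delta).
\]
This is impossible because $A\ge cm$. Hence all times between the first visit to $w=4$ after $t_0$ and $t_2$ are regular.
\end{proof}

\subsection{Proof of Lemma \ref{lem:step}}\label{pf:step}

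\begin{proof}
Condition on $\sF_{T_i}$. We may assume that $s=T_i$ is regular. Let $j=w_s$, $p=(-1)^j$ and $s'=s+\delta$. Define
\[
\xi=N^w_{s'}-N^w_s-F\delta/2 .
\]
By \eqref{eq:theta}, $\xi$ is Gaussian with mean $-F\delta/2$ and variance at most $2C_0\delta$.

\emph{Step 1: leaving the integer $j$.} Suppose that the requirements of $\cR_i$ hold on $[s,s']$, since otherwise $Y_i=0$. While $|w-j|\le\eta$, the first term of \eqref{eq:force} has size at most $3\pi^2K\eta=F/2$. So the drift of $w$ lies in $[-3F/2,-F/2]$. Since $3F\delta/2<\eta/2$, the particle stays in this range until time $s'$. Together with \eqref{eq:v}, this gives
\begin{equation}\label{eq:launch}
|w_{s'}-j|<\eta,\qquad w_{s'}-j\le\xi,\qquad |v_{s'}-v_s|\le1 .
\end{equation}

\emph{Step 2: a common reference process for the two sides.} Suppose that $w_{s'}\ne j$, and let $\iota$ be the sign of $w_{s'}-j$. Put $x=\iota(w-j)$, which lies in $(0,1)$ until time $T_{i+1}$. Define
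\[
f_1(x,v)=K\pi\sin\pi x\,(\cos\pi x-pv/A),\qquad f_2(x,v)=-g'(v)+(K/A)(p\cos\pi x-v/A).
\]
As long as the times are regular, \eqref{eq:w} and \eqref{eq:v} read
\[
\ud x=(f_1(x,v)-\iota F)\,\ud t+\iota\,\ud N^w,\qquad
\ud v=m^{-4}\bigl(S'(v)\,\ud\theta+(f_2(x,v)-F\partial_v\Psi)\,\ud t\bigr)+m^{-2}\ud N^y .
\]
The reference process solves the same equations without the sawtooth:
\[
\ud\bar x=f_1(\bar x,\bar v)\,\ud t+\iota\,\ud N^w,\qquad
\ud\bar v=m^{-4}\bigl(S'(\bar v)\,\ud\theta+f_2(\bar x,\bar v)\,\ud t\bigr)+m^{-2}\ud N^y .
\]
In its coefficients we replace $\bar v$ by its projection onto $[-3A,3A]$, so that they are globally Lipschitz. It starts at time $s'$ from $(u,v_s)$, where $0<u<1$.

Let $\varphi(u)$ be the probability that $\bar x$ reaches $1$ without first reaching $0$. The function $\theta$ is deterministic, and the increments of $(\iota N^w,N^y)$ after $s'$ have the same conditional law for both signs. Hence $\varphi$ depends neither on $\iota$ nor on anything else that happened during $[s,s']$. This is the step that fails for an adaptive temperature. Let $\varphi^*(u)=\sup\{\varphi(u'):u'\in(0,1),\ u'\le u\}$ for $u>0$, and $\varphi^*(0)=0$.

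\emph{Step 3: comparison.} Put
\[
D_1=\iota(x-\bar x),\qquad D_2=\iota p(\bar v-v).
\]
By \eqref{eq:launch}, $D_2\le1$ at time $s'$. We claim that if $D_1\le0$ at time $s'$, then $D_1\le0$ and $D_2\le1$ for as long as the times are regular and $x,\bar x\in[0,1]$. The noise cancels in $D_1$ and $D_2$, so they are integrals of continuous coefficients against $\ud t$ and $\ud\theta$. As usual for cooperative systems, it suffices to check that when both inequalities hold and one is an equality, the corresponding coefficients are strictly negative.

If $D_1=0$ and $D_2\le1$, then
\[
\frac{\ud D_1}{\ud t}\le\frac{K\pi}A-F=-\frac F2 .
\]
The projection of $\bar v$ does not affect this bound, because $|v|\le2A$.

If $D_2=1$ and $D_1\le0$, let $v_0=\min(v,\bar v)$, so that $\{v,\bar v\}=\{v_0,v_0+1\}$. Then
\begin{align*}
m^4\ud D_2={}&\bigl(S'(v_0+1)-S'(v_0)\bigr)\ud\theta\\
&+\Bigl(g'(v_0)-g'(v_0+1)+\frac KA\,\iota(\cos\pi\bar x-\cos\pi x)-\frac K{A^2}+\iota pF\partial_v\Psi\Bigr)\ud t .
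\end{align*}
The coefficient of $\ud\theta$ is negative because $S''<0$. The cosine term is nonpositive because $D_1\le0$ and $\cos\pi x$ decreases on $[0,1]$. The sine in $g$ has period $1$ and the wall is convex, so
\[
g'(v_0+1)-g'(v_0)\ge\bigl(\lambda(v_0+1)-\lambda(v_0)\bigr)S'(v_0+1)-\frac{2\tau_2}m\ge\frac{c_0}2\ind_{|v|\le1}-\frac{2\tau_2}m .
\]
Also $F|\partial_v\Psi|\le F\|\sigma'\|_\infty\ind_{|v|\le1}\le\frac{c_0}2\ind_{|v|\le1}$. The coefficient of $\ud t$ is therefore at most $2\tau_2/m-K/A^2$, which is negative by \eqref{eq:k}. This proves the claim.

\emph{Step 4: the next integer.} We show that
\begin{equation}\label{eq:cond}
\EE[Y_i\mid\sF_{s'}]\le1+\gamma\,\varphi^*(\xi_+)-\frac\gamma{1+\gamma}\,\varphi^*(\xi_-),
\end{equation}
where $\xi_\pm=\max(\pm\xi,0)$. The right-hand side is positive, so we may assume \eqref{eq:launch}. There are three cases.

If $w_{s'}>j$, take $u=w_{s'}-j\le\xi$. By Step 3, $\bar x\ge x$. So if $\cR_i$ occurs and the next integer is $j+1$, then $\bar x$ reaches $1$ before $0$. This has conditional probability at most $\varphi^*(\xi)$, which gives \eqref{eq:cond}.

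If $\xi<0$, then $w_{s'}<j$, and we may take any $u\le|\xi|\le j-w_{s'}$. By Step 3, $\bar x\le x$. So if $\cR_i$ occurs and the next integer is $j$, then $\bar x$ reaches $0$ before $1$. Optimizing over $u$, we see that the former event has conditional probability at most $1-\varphi^*(|\xi|)$. Outside it, $Y_i\le1/(1+\gamma)$. This gives \eqref{eq:cond}.

If $w_{s'}\le j$ and $\xi\ge0$, then $Y_i\le1$, and \eqref{eq:cond} holds as well.

\emph{Step 5: averaging over $\xi$.} It remains to prove $\EE\varphi^*(\xi_-)\ge(1+\gamma)\EE\varphi^*(\xi_+)$. This is clear if $\xi$ has variance zero. Otherwise, since the Gaussian tail function is log-concave, the ratio $\PP(\xi<-u)/\PP(\xi>u)$ is nondecreasing in $u\ge0$. The mean of $\xi$ lies at least $(F\delta/2)/\sqrt{2C_0\delta}=\gamma$ standard deviations below zero. So, for a standard Gaussian variable $\xi_0$ and large $m$,
\[
\frac{\PP(\xi<-u)}{\PP(\xi>u)}\ge\frac{\PP(\xi_0<\gamma)}{\PP(\xi_0>\gamma)}=1+\sqrt{8/\pi}\,\gamma+O(\gamma^2)\ge1+\gamma .
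\]
The function $\varphi^*$ is nondecreasing and vanishes at $0$, so its superlevel sets are half-lines in $(0,\infty)$. Integrating over the levels gives the required inequality.
\end{proof}

\subsection{Proofs of Corollary \ref{cor} and Proposition \ref{prop}}\label{pf:cor}

\begin{proof}[Proof of Corollary \ref{cor}]
Step 4 of \S\ref{pf:upper} applies with $a=0$, since $\mu$ does not depend on $a$. It shows that the Langevin diffusion at temperature $\tau_1$, started at the origin, visits $\cO$ by time $1+\kappa_0d^{C}$ with probability at least $1/2$. Theorem \ref{thm:lower} then gives $(2+\kappa_0d^C)^2\ge e^{cd}/2$, which proves (i). Part (ii) is a union bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Following \cite{DLPD}, exchange the temperatures instead of the positions. This does not change the law of the unordered pair of positions. Condition on the times of the $J$ swap attempts in $[0,T]$, which are independent of the Brownian motions. Each particle then coincides with one of $2^J$ solutions of \eqref{eq:sa} driven by its own Brownian motion, one for each pattern of acceptances. Each pattern determines a deterministic schedule. So the probability in question is at most $2\,\EE[2^J]\,p_T=2e^{aT}p_T$.
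\end{proof}

\end{document}
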